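\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\JR}{\mathrm{JR}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\smax}{s_{\max}}

\title{On the Limits of Quota Minimization in Multiwinner Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Justified representation (JR) and its extensions EJR and EJR+ become more demanding when the quota is scaled by a factor $\alpha<1$. Becker and Frank showed that six standard voting rules can miss the optimal $\alpha$ for JR by an additive gap of $\frac{k^2}{(k+1)^2}\approx 1-\frac2k$, where $k$ is the committee size. We prove a larger lower bound that applies to all efficient rules. Unless 3-SAT with $M$ clauses can be solved in time $2^{\tilde O(\sqrt M)}$, every polynomial-time rule has a gap above $1-\frac{\beta}{k}$ for every $\beta>1$ and infinitely many $k$. The threshold $\beta=1$ is best possible, since the gap of sequential Chamberlin--Courant is exactly $1-\frac1k$ for $k\ge2$. We also strengthen their NP-hardness theorem for every fixed rational $\alpha\in(0,1)$. Deciding whether an $\alpha$-EJR committee exists is $\Sigma_2^p$-complete. For both $\alpha$-EJR and $\alpha$-EJR+, the problem is NP-complete on profiles that are simultaneously voter interval (VI) and candidate interval (CI), which answers their open questions for these domains.
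\end{abstract}

\section{Introduction}

Proportionality axioms in approval-based multiwinner voting protect groups of like-minded voters whose size reaches a quota. With $n$ voters and $k$ seats, the usual quota is $n/k$. A group just below this size gets no protection, even if the instance leaves room to represent it. \citet{BF25} therefore replace the quota by $\alpha\cdot n/k$ and ask how small $\alpha$ can be made on a given instance. For justified representation (JR), the task is to minimize the largest group of unrepresented voters who approve a common candidate.

Consider nine voters arranged in a $3\times3$ grid, and let $k=3$. There is one candidate for each row and one for the first column, approved by the voters in that row or column. The three row candidates represent everybody, so the optimal $\alpha$-value is $0$. A greedy rule may instead start with the column and then add two rows. This leaves two voters of the last row unrepresented, and the $\alpha$-value is $2/3$.

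\citet{BF25} identify two obstacles to minimizing the quota. First, six standard rules can miss the optimal value by $\frac{k^2}{(k+1)^2}$. Second, computing the optimal value exactly is NP-hard. Neither result excludes a new efficient rule that always comes close to the optimum. They also leave open whether the stronger axioms EJR and EJR+ can be optimized efficiently when preferences are one-dimensional.

\paragraph{Our Contributions}
Our main result, Theorem~\ref{thm:main}, extends the lower bound from six rules to all polynomial-time rules and raises it. If such a rule has gap at most $1-\beta/k$ for some $\beta>1$ and all large $k$, then 3-SAT with $M$ clauses can be solved in time $2^{\tilde O(\sqrt M)}$. Here $\tilde O$ hides polylogarithmic factors. We match this bound by showing that sequential Chamberlin--Courant (seq-CC) has gap exactly $1-1/k$ for $k\geq2$. The Chamberlin--Courant rule (CC) has gap exactly $\frac{k^2}{(k+1)^2}$. Thus, the earlier lower bound is also a guarantee of CC, and no efficient rule can offer this guarantee unless 3-SAT has such an algorithm. Assuming only $\mathrm{P}\neq\mathrm{NP}$, we obtain the weaker lower bound $1-k^{-1+\varepsilon}$, again for infinitely many $k$.

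We then settle the remaining cases in the complexity classification of Becker and Frank. For every fixed rational $\alpha\in(0,1)$, the existence of an $\alpha$-EJR committee is $\Sigma_2^p$-complete, and both $\alpha$-EJR and $\alpha$-EJR+ are NP-complete on the intersection of the VI and CI domains. Table~\ref{tab:overview} compares the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Question & Previously & This paper\\
\midrule
JR gap, lower bound & $\frac{k^2}{(k+1)^2}$ for six rules & $1-\frac{\beta}{k}$ for all efficient rules$^\dagger$ (Thm~\ref{thm:main})\\
JR gap, efficient upper bound & $\frac{k}{k+1}$ & $1-\frac1k$ for $k\ge2$ (Thm~\ref{thm:cc})\\
Optimal value for JR & NP-hard & $0$ vs.\ $1-k^{-1+\varepsilon}$ is NP-hard (Prop~\ref{prop:np})\\
Existence, $\alpha$-EJR & NP-hard & $\Sigma_2^p$-complete (Thm~\ref{thm:sigma})\\
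Existence, $\alpha$-EJR(+), VI or CI & open & NP-complete (Thm~\ref{thm:interval})\\
\bottomrule
\end{tabular}
\caption{Summary of results. $^\dagger$For every $\beta>1$ and infinitely many $k$, unless 3-SAT with $M$ clauses can be solved in time $2^{\tilde O(\sqrt M)}$.}
\label{tab:overview}
\end{table}

\section{Related Work}

JR and EJR are due to \citet{ABC17}, and EJR+ is due to \citet{BP23}. \citet{Jan18} determines worst-case quotas for many rules. \citet{CE25} show that all three axioms can be satisfied in polynomial time whenever $\alpha>\frac{k}{k+1}$. \citet{Bar25} study instance-dependent quotas for ordinal ballots.

Our starting point is the paper of \citet{BF25}. We strengthen their Theorem~4.13 on additive gaps and their Theorem~5.2 on NP-hardness. \citet{EFI23} consider the complementary problem of fixing the quota and minimizing the number of candidates needed for JR. They relate it to set cover, approximate it within a logarithmic factor, and solve it on a domain containing VI and CI. Other recent complexity results concern proportional committees with prescribed members \citep{BGP25}, strong and average JR \citep{AT26}, and the quota threshold of a given committee \citep{Spr26}. In contrast to our hardness result for interval profiles, Thiele rules can be computed in polynomial time in the VI domain \citep{MS26,ALSV26}.

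Our main reduction borrows several ideas from hardness of approximation. Representing local assignments by mutually conflicting objects goes back to \citet{FGLSS96}, and testing consistency with complementary sets to \citet{LY94} and \citet{Fei98}. Grouping about $\sqrt M$ clauses together is the idea behind birthday repetition \citep{AIM14}, and \citet{CCK17} distribute clauses by means of a disperser. What is specific to our problem is that every candidate who witnesses a violation can also be elected. The analysis must therefore handle committees that mix both kinds of candidates, and it must be accurate to within $o(1/k)$ in the value of $\alpha$.

\section{Preliminaries}

We write $[x]=\{1,\dots,x\}$. An instance $I$ consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, a ballot $A_v\subseteq C$ for each voter $v$, and a committee size $k\le m$. The supporters of a candidate $c$ are $N_c=\{v\colon c\in A_v\}$. A committee is a set $W\subseteq C$ of size $k$. The \emph{utility} of $v$ is $|A_v\cap W|$. A set $X\subseteq C$ \emph{covers} the voters who approve one of its members, and $\cov(X)$ is their number.

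\begin{definition}
Let $W$ be a committee and $q>0$. Suppose that $\ell\in[k]$ and that $S$ is a group of at least $\ell q$ voters, each with utility less than $\ell$. Then $S$ is an \emph{EJR violation at quota $q$} and level $\ell$ if $|\bigcap_{v\in S}A_v|\ge\ell$. It is an \emph{EJR+ violation} if $\bigcap_{v\in S}A_v\not\subseteq W$. A \emph{JR violation} is an EJR violation at level $1$. For $\Phi\in\{\text{JR, EJR, EJR+}\}$, the committee satisfies $\Phi$ at quota $q$ if it has no such violation. It satisfies \emph{$\alpha$-$\Phi$} if it satisfies $\Phi$ at quota $\alpha n/k$.
\end{definition}

At any fixed quota, EJR+ implies EJR, and EJR implies JR. Following \citet{BF25}, let $\alpha^W_\Phi(I)$ be the infimum of all $\alpha$ for which $W$ satisfies $\alpha$-$\Phi$, and let $\alpha^*_\Phi(I)=\min_W\alpha^W_\Phi(I)$. An $\alpha$-$\Phi$ committee exists if and only if $\alpha>\alpha_\Phi^*(I)$. For JR, the definition gives
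\begin{equation}\label{eq:value}
\alpha^W_{\JR}(I)=\smax(W)\cdot\frac kn,
\qquad\text{where}\quad
\smax(W)=\max_{c\in C}\bigl|\{v\in N_c\colon A_v\cap W=\emptyset\}\bigr|.
\end{equation}

A rule $f$ maps each instance to a non-empty set of committees. It is a \emph{polynomial-time rule} if one of these committees can be computed in time polynomial in $n$ and $m$. CC returns the committees that maximize $\cov$. The rule seq-CC adds, in each of $k$ rounds, a candidate who covers the most new voters, with ties broken arbitrarily.

\begin{definition}
The \emph{additive gap} $\gap_f(k)$ of a rule $f$ is the supremum of $\alpha^W_{\JR}(I)-\alpha^*_{\JR}(I)$ over all instances $I$ with committee size $k$ and all $W\in f(I)$.
\end{definition}

\section{Worst-Case Analysis of Voting Rules}

\subsection{The Chamberlin--Courant Rules}

We first establish the guarantees against which our lower bound will be measured.

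\begin{theorem}\label{thm:cc}
For every $k\ge2$, it holds that $\gap_{\text{CC}}(k)=\frac{k^2}{(k+1)^2}$ and $\gap_{\text{seq-CC}}(k)=1-\frac1k$.
\end{theorem}

\begin{proof}
Let $W$ be a committee returned by the rule, and let $W^*$ minimize $\smax$. Write $q=\smax(W)$ and $q^*=\smax(W^*)$. We may assume that $q>0$. Let $c\notin W$ have $q$ uncovered supporters. Each of the $k+1$ candidates in $W\cup\{c\}$ has at most $q^*$ supporters who are not covered by $W^*$. Hence,
\begin{equation}\label{eq:compare}
\cov(W)+q=\cov(W\cup\{c\})\le\cov(W^*)+(k+1)q^*.
\end{equation}

For CC, we have $\cov(W^*)\le\cov(W)$, so \eqref{eq:compare} gives $q^*\ge q/(k+1)$. Moreover, no $k$ members of $W\cup\{c\}$ cover more voters than $W$. Each member therefore has at least $q$ supporters who approve no other member, which implies $q\le n/(k+1)$. Together,
\[
(q-q^*)\cdot\frac kn\le\frac{k}{k+1}\cdot q\cdot\frac kn\le\frac{k^2}{(k+1)^2}.
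\]
The matching lower bound is Theorem~4.13 of \citet{BF25}.

For seq-CC, let $g$ be the largest number of supporters of any candidate. The first round covers $g$ voters. Every later round covers at least $q$ new voters, because $c$ is available. Thus, $g+kq\le\cov(W)+q\le n$. Since $\cov(W^*)\le kg$, inequality \eqref{eq:compare} yields $(k-1)g\ge kq-(k+1)q^*$. Using $k^2\ge k+1$, we obtain
\[
(k-1)n\ge(k-1)g+k(k-1)q\ge k^2q-(k+1)q^*\ge k^2(q-q^*).
\]
So the gap is at most $\frac{k-1}{k}$.

For tightness, take a $k\times k$ grid of voters with one candidate for each row and one for the first column. The rows show that $\alpha^*_{\JR}=0$. The rule may choose the column and then $k-1$ rows, which gives the value $(k-1)\cdot k/k^2=1-\frac1k$.
\end{proof}

\subsection{Arbitrary Polynomial-Time Rules}

Our main theorem shows that even a slight improvement over seq-CC would lead to a very fast algorithm for satisfiability.

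\begin{theorem}\label{thm:main}
Let $f$ be a polynomial-time rule.
\begin{enumerate}
\item[(a)] If $\gap_f(k)\le1-\frac{\beta}{k}$ for some $\beta>1$ and all sufficiently large $k$, then 3-SAT with $M$ clauses can be solved in time $2^{\tilde O(\sqrt M)}$.
\item[(b)] If $\gap_f(k)\le1-\frac1k-k^{-3/2+\varepsilon}$ for some $\varepsilon\in(0,\frac12)$ and all sufficiently large $k$, then 3-SAT with $M$ clauses can be solved in time $2^{\tilde O(M^{1/(1+\varepsilon)})}$.
\end{enumerate}
\end{theorem}

Since $\frac{k^2}{(k+1)^2}\le1-\frac{3}{2k}$ for $k\ge5$, part (a) applies to any efficient rule that matches CC. Both conclusions are much stronger than a running time of $2^{o(M)}$, so the resulting lower bounds do not require the exponential time hypothesis.

We use the PCP theorem with quasilinear size \citep{BS08,Din07}, combined with the linear-size reduction to bounded occurrences of \citet{PY91}.

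\begin{theorem}[\citealp{Din07,PY91}]\label{thm:pcp}
There are constants $\eta\in(0,1)$ and $d\in\mathbb N$ and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ with $M$ clauses to a 3-CNF formula $\psi$ with $\mu=\tilde O(M)$ clauses, in which each variable occurs in at most $d$ clauses. If $\varphi$ is satisfiable, then so is $\psi$. Otherwise, every assignment violates at least $\eta\mu$ clauses of $\psi$.
\end{theorem}

By taking disjoint copies of $\psi$, we may assume that $\mu\ge M$. Fix the constants
\[
\Delta=12d\qquad\text{and}\qquad\gamma=\Delta\lceil4/\eta\rceil.
\]

The reduction uses two kinds of candidates. \emph{Line candidates} encode partial assignments and have $q+\Delta$ supporters each. A satisfying assignment yields $k$ of them that partition the electorate. In addition, every set of $q$ voters supports its own \emph{block candidate}. If the formula is unsatisfiable, overlaps cancel the surplus $\Delta$ for all but a few line candidates. Every committee then leaves $q$ voters uncovered, and these voters agree on a block candidate.

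\begin{lemma}\label{lem:reduction}
Let $\varphi$ and $\psi$ be as in Theorem~\ref{thm:pcp}. Let $h$ be a prime with $\sqrt\mu\le h\le2\sqrt\mu$, and let $k$ be an integer with $2\gamma h\le k\le h^2$. In time $2^{O(k\log k)}$, one can construct an instance $I$ with committee size $k$ such that $\alpha^*_{\JR}(I)=0$ if $\varphi$ is satisfiable, and
\[
\alpha^*_{\JR}(I)\ge1-\frac{1}{k-\gamma h+1}
\]
otherwise.
\end{lemma}

\begin{proof}
Set
\[
s=\lceil4/\eta\rceil h,\qquad t=\Delta s=\gamma h,\qquad q=(k-t)\Delta.
\]
Since $t\le k/2$, we have $q\ge6dk$.

Place the clauses of $\psi$ on distinct points of the affine plane $\mathbb F_h^2$. Choose $k$ distinct lines from $p=\lceil k/h\rceil\le h$ parallel classes, and number them $1,\dots,k$. Each point lies on at most $p$ chosen lines, and $ph\le2k$. Let $V_i$ be the set of variables that occur in the clauses on line $i$. Then $|V_i|\le3h$, and each variable belongs to at most $dp$ of these sets. Therefore,
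\begin{equation}\label{eq:ei}
e_i:=\sum_{j\ne i}|V_i\cap V_j|\le3h\cdot dp\le6dk\le q.
\end{equation}

\medskip\noindent\textbf{Voters.}
For all $i<j$ and $x\in V_i\cap V_j$, create two voters $(i,j,x,0)$ and $(i,j,x,1)$. These are $\sum_ie_i$ voters in total. For each line $i$, create $q+\Delta-e_i$ further \emph{private} voters. Thus, $n=k(q+\Delta)$.

\medskip\noindent\textbf{Candidates.}
For each line $i$ and each assignment $\sigma\colon V_i\to\{0,1\}$ that satisfies all clauses on this line, create a line candidate $(i,\sigma)$. Its supporters are
\begin{itemize}
\item the private voters of line $i$,
\item the voters $(i,j,x,\sigma(x))$ with $j>i$ and $x\in V_i\cap V_j$, and
\item the voters $(j,i,x,1-\sigma(x))$ with $j<i$ and $x\in V_i\cap V_j$.
\end{itemize}
Every line candidate has exactly $q+\Delta$ supporters. For $i\neq j$, the candidates $(i,\sigma)$ and $(j,\tau)$ share a supporter if and only if $\sigma$ and $\tau$ disagree on $V_i\cap V_j$. Finally, for every set of $q$ voters, create a block candidate with exactly these supporters.

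There are at most $k2^{3h}$ line candidates and $\binom nq$ block candidates. As $h\le k$, $q=O(k)$, and $n=O(k^2)$, the construction takes time $2^{O(k\log k)}$.

\medskip
Suppose that $\varphi$ is satisfiable. Restricting a satisfying assignment of $\psi$ to $V_1,\dots,V_k$ gives $k$ line candidates with pairwise disjoint sets of supporters. They cover all $k(q+\Delta)$ voters, so $\alpha^*_{\JR}(I)=0$. From now on, suppose that $\varphi$ is unsatisfiable.

\medskip\noindent\textbf{Claim 1.} \emph{Among any $s$ line candidates from distinct lines, two share a supporter.}

Otherwise, their assignments agree pairwise. They then extend to an assignment that satisfies every clause on the union $U$ of the $s$ lines. Let $r_z$ be the number of these lines through the point $z$. Two lines meet in at most one point, so $\sum_zr_z=sh$ and $\sum_zr_z^2\le sh+s(s-1)$. By the Cauchy--Schwarz inequality, $|U|\ge sh^2/(h+s-1)$. The number of violated clauses is thus at most
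\[
h^2-|U|\le\frac{h^2(h-1)}{h+s-1}<\frac{h^3}{s}\le\frac{\eta h^2}{4}\le\eta\mu.
\]
This contradicts Theorem~\ref{thm:pcp}.

\medskip\noindent\textbf{Claim 2.} \emph{Every set $X$ of candidates satisfies $\cov(X)\le|X|q+t\Delta$.}

A block candidate covers $q$ voters. If $X$ contains two candidates from the same line $i$, they share all private voters of that line. Removing one of them then lowers the coverage by at most $e_i$, which is at most $q$ by \eqref{eq:ei}. Hence, it suffices to consider sets $X$ of line candidates from distinct lines.

For $a=1,\dots,\Delta$, let $X_a$ be an inclusion-maximal subset of $X\setminus(X_1\cup\dots\cup X_{a-1})$ in which no two candidates share a supporter. By Claim~1, the set $Y=X_1\cup\dots\cup X_\Delta$ has at most $\Delta s=t$ members. Consider a candidate $c\in X\setminus Y$. By maximality, $c$ shares a supporter with some member of each $X_a$. These $\Delta$ voters are distinct, because each voter approves line candidates from at most two lines. So at most $q$ supporters of $c$ are not covered by $Y$. It follows that
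\[
\cov(X)\le|Y|(q+\Delta)+|X\setminus Y|\,q\le|X|q+t\Delta,
\]
which proves the claim.

\medskip
By Claim~2, every committee $W$ leaves at least $k(q+\Delta)-kq-t\Delta=q$ voters uncovered. Any $q$ of them approve a common block candidate, so $\smax(W)\ge q$. By \eqref{eq:value},
\[
\alpha^*_{\JR}(I)\ge\frac{q}{q+\Delta}=1-\frac1{k-t+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi$ have $M$ clauses. Formulas of bounded size can be solved directly, so assume that $M$ is large. Compute $\psi$ and a prime $h\in[\sqrt\mu,2\sqrt\mu]$, which exists by Bertrand's postulate. We will choose $k$ with $2\gamma h\le k\le h^2$ and
\begin{equation}\label{eq:separate}
\gap_f(k)<1-\frac1{k-\gamma h+1}.
\end{equation}
Given such a $k$, run $f$ on the instance from Lemma~\ref{lem:reduction}, and evaluate the returned committee $W$ using \eqref{eq:value}. If $\varphi$ is satisfiable, then $\alpha^W_{\JR}\le\gap_f(k)$. Otherwise, $\alpha^W_{\JR}$ is at least the right-hand side of \eqref{eq:separate}. Comparing $\alpha^W_{\JR}$ with this threshold decides $\varphi$ in time $2^{O(k\log k)}$.

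For (a), fix an integer $K\ge2\gamma$ with $1-\gamma/K\ge1/\beta$, and let $k=Kh$. For large $M$, we have $k\le h^2$. Moreover, $k-\gamma h+1>k/\beta$, which implies \eqref{eq:separate}. Here $k=\tilde O(\sqrt M)$.

For (b), let $\rho=(1+\varepsilon)/2$ and $k=\lceil(\gamma h)^{1/\rho}\rceil$. Since $1<1/\rho<2$, we have $2\gamma h\le k\le h^2$ for large $M$. Moreover, $\gamma h\le k^\rho$, so for large $M$,
\[
\frac1{k-\gamma h+1}<\frac1{k-k^\rho}\le\frac1k+2k^{\rho-2}\le\frac1k+k^{-3/2+\varepsilon}.
\]
This implies \eqref{eq:separate}. Here $k=\tilde O(M^{1/(1+\varepsilon)})$.
\end{proof}

\section{Computing the Optimal $\alpha$-value}

The reduction above produces superpolynomially many candidates. A somewhat smaller gap is already NP-hard. This follows by padding the connection to set cover noted by \citet{EFI23}.

\begin{proposition}\label{prop:np}
For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\alpha^*_{\JR}(I)=0$ from $\alpha^*_{\JR}(I)\ge1-k^{-1+\varepsilon}$. Hence, unless $\mathrm P=\mathrm{NP}$, every polynomial-time rule $f$ has $\gap_f(k)\ge1-k^{-1+\varepsilon}$ for infinitely many $k$.
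\end{proposition}

\begin{proof}
Consider a set cover instance with a family $\mathcal S$, universe $U=\bigcup\mathcal S$, and budget $r\le\min(|U|,|\mathcal S|)$. Each element becomes a voter who approves the sets containing it. Add $z=|U|^{\lceil1/\varepsilon\rceil}$ voters, each approving only a new candidate of her own, and let $k=r+z$. Some committee covers all voters if and only if $r$ sets cover $U$, and in this case $\alpha^*_{\JR}=0$. Otherwise,
\[
\alpha^*_{\JR}\ge\frac kn\ge1-\frac{|U|}{k}\ge1-k^{-1+\varepsilon}.
\]
A rule with a smaller gap for all large $k$ would distinguish the two cases.
\end{proof}

We now turn to EJR and EJR+. The next lemma lets us work with a convenient integer quota and adjust $\alpha$ afterwards. Its padding by forced candidates follows the hardness proof of \citet{BF25}.

\begin{lemma}\label{lem:padding}
Fix $\alpha=a/b$ with integers $0<a<b$. Let $q\ge2$ be a multiple of $a$, and let $I$ be an instance in which every candidate has fewer than $(k+1)q$ supporters. In time polynomial in $q$ and the size of $I$, one can construct an instance $I'$ such that, for $\Phi\in\{\text{EJR, EJR+}\}$, $I'$ has an $\alpha$-$\Phi$ committee if and only if $I$ has a committee satisfying $\Phi$ at quota $q$. The ballots of $I$ are unchanged, and each new voter approves exactly one candidate, which is new.
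\end{lemma}

\begin{proof}
Add $z=an$ \emph{forced} candidates, each approved by $q$ new voters of its own. Let $k'=k+z$ and $n'=k'qb/a$. Then
\[
n'-zq\ge k'q\cdot\frac{b-a}{a}\ge\frac za=n.
\]
We can therefore reach exactly $n'$ voters by adding voters who each approve a separate new candidate. Now $\alpha n'/k'=q$. By the bound on the number of supporters, no violation in $I'$ has a level above $k$.

Suppose that $W$ satisfies $\Phi$ at quota $q$ in $I$, and add the forced candidates to it. Each new voter either has her only approved candidate elected or shares a candidate with nobody. As $q\ge2$, she is in no violation, so the committee satisfies $\alpha$-$\Phi$. Conversely, an $\alpha$-$\Phi$ committee of $I'$ contains all forced candidates, and hence at most $k$ candidates of $I$. Extend these to a committee of $I$. Adding candidates creates no violation, so this committee satisfies $\Phi$ at quota $q$.
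\end{proof}

Verifying EJR is coNP-complete \citep{ABC17}. We show that, for quotas below $n/k$, choosing the committee adds a further level of complexity.

\begin{theorem}\label{thm:sigma}
For every fixed $\alpha\in(0,1)\cap\mathbb Q$, deciding whether an $\alpha$-EJR committee exists is $\Sigma_2^p$-complete.
\end{theorem}

\begin{proof}
The question is whether there is a committee for which no pair $(S,\ell)$ is a violation, so the problem is in $\Sigma_2^p$.

For hardness, we reduce from clique node deletion, which is $\Sigma_2^p$-complete (\citealp{Rut94}; see also \citealp{CGK25}, Appendix~A). Given a graph $G=(V,E)$ and integers $r$ and $\kappa$, it asks whether there is a set $D$ of at most $r$ vertices such that $G-D$ has no clique of size $\kappa$. We may assume that $\kappa\ge2$. By adding a disjoint $\kappa$-clique and increasing $r$ by one, we may also assume that $r\ge1$ and $\kappa<|V|$. Let $\lambda=|V|-\kappa$ and $\alpha=a/b$, and let $q$ be the smallest multiple of $a$ greater than $|V|^2$. We construct the following instance.
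\begin{itemize}
\item Every vertex is a candidate. The \emph{main voters} are one edge voter for each $e\in E$, who approves $V\setminus e$, and $\lambda q-\binom\kappa2$ fillers, who approve $V$. Their further approvals are given next.
\item For each $i\in[r]$, there are \emph{deletion candidates} $(i,x)$ for $x\in V$, and $q$ new voters who approve exactly these $|V|$ candidates. The candidate $(i,x)$ is also approved by the voters of the edges incident to $x$.
\item Each main voter has $\lambda-1$ \emph{personal candidates}. Each of them is approved by its owner and by $q$ new voters who approve nothing else.
\end{itemize}
Let $k$ be $r$ plus the number of personal candidates, so $k\ge\lambda$. There are fewer than $(\lambda+1)q$ main voters, and each deletion or personal candidate has fewer than $2q$ supporters. By Lemma~\ref{lem:padding}, it suffices to consider EJR at quota $q$.

To avoid a violation at level $1$, a committee must contain all personal candidates and one deletion candidate for each $i\in[r]$. This fills all seats. Let $W$ be any committee of this form, and let $D=\{x\colon(i,x)\in W\text{ for some }i\}$. Every non-empty set of at most $r$ vertices arises in this way. It remains to show that $W$ has a violation if and only if $G-D$ has a $\kappa$-clique.

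Suppose that $Q$ is such a clique. The fillers and the voters of the edges in $Q$ form a group of size $\lambda q$. They all approve the $\lambda$ candidates in $V\setminus Q$ and have utility $\lambda-1$. So they form a violation.

Conversely, let $S$ be a violation at level $\ell$. Suppose that $S$ contains a voter who is not a main voter. This voter has utility $1$, so $\ell\ge2$. But all her approved candidates have fewer than $2q$ supporters, a contradiction. Thus, $S$ consists of main voters. Their utilities are at least $\lambda-1$ and there are fewer than $(\lambda+1)q$ of them, so $\ell=\lambda$. In particular, every edge voter in $S$ belongs to an edge of $G-D$.

Since $|S|\ge\lambda q>|E|$, the group contains a filler and at least $\binom\kappa2\ge1$ edge voters. Its commonly approved candidates are therefore vertices. Let $Z$ be a set of $\lambda$ of them. All edges represented in $S$ lie within $V\setminus Z$, which has $\kappa$ vertices. Hence, $V\setminus Z$ is a clique of $G-D$.
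\end{proof}

\section{Restricted Domains}

\begin{definition}[\citealp{EL15}]
A profile is \emph{voter interval (VI)} if the voters can be ordered so that every set $N_c$ is an interval. It is \emph{candidate interval (CI)} if the candidates can be ordered so that every ballot $A_v$ is an interval.
\end{definition}

\citet{BF25} compute $\alpha^*_{\JR}$ in polynomial time in both domains, and they ask whether this is possible for EJR and EJR+. Unless $\mathrm P=\mathrm{NP}$, the answer is negative in all four cases.

\begin{theorem}\label{thm:interval}
For every fixed $\alpha\in(0,1)\cap\mathbb Q$ and $\Phi\in\{\text{EJR, EJR+}\}$, deciding whether an $\alpha$-$\Phi$ committee exists is NP-complete in the VI domain and in the CI domain. Hardness holds for profiles that belong to both domains.
\end{theorem}

The reduction stores different constraints at different levels $\ell$. The distribution of seats in the middle of the candidate axis encodes a $0/1$ vector. Voters on the left check that every constraint contains a $1$, and voters on the right check that it contains a $0$.

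\begin{proof}
In both domains, $\alpha$-EJR and $\alpha$-EJR+ can be verified in polynomial time \citep[Proposition~5.5 and Theorems~6.4 and~6.7]{BF25}. This gives membership in NP.

We reduce from $2$-coloring of $3$-uniform hypergraphs, which is NP-complete \citep{Lov73}. Given three-element sets $E_1,\dots,E_t\subseteq[r]$ with $t\ge1$, it asks for a \emph{proper coloring}, that is, a vector $y\in\{0,1\}^r$ that is constant on no $E_j$. Write $\alpha=a/b$, let $q$ be the smallest multiple of $a$ greater than $2(r+3t)$, and set
\[
T=t+1,\qquad H=rT,\qquad K=H+T+1,\qquad k=3K.
\]

\medskip\noindent\textbf{Candidates.}
From left to right, the candidates form the blocks
\[
F,\ D,\ G_0,\ G_1,\ \dots,\ G_r,\ D',\ F'.
\]
The blocks $F$, $D$, $D'$, and $F'$ have $K$ candidates each, and every $G_i$ has $T+1$ candidates. Let $G=G_0\cup\dots\cup G_r$, and note that $|G|\ge K$.

\medskip\noindent\textbf{Voters.}
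A \emph{left voter of type $(o,i)$} approves the last $o$ candidates of $F$, all of $D$, and the first $i$ blocks of $G$. A \emph{right voter of type $(o,i)$} approves the first $o$ candidates of $F'$, all of $D'$, and the last $i$ blocks of $G$. We call $o$ the offset. There are three kinds of voters.
\begin{itemize}
\item \emph{Anchors.} For each of the sets $F$, $G$, and $F'$, there are $Kq$ voters who approve exactly this set.
\item \emph{Test voters.} Consider the $r+3t$ pairs $(i,j)$ in which either $j=0$ and $i\in[r]$, or $j\in[t]$ and $i\in E_j$. For each pair, there is a left voter of type $((r-i)T+j,\ i)$ and a right voter of type $((i-1)T+j,\ r+1-i)$.
\item \emph{Fillers.} These have types of the form $(o,0)$. On each side, there are $Hq-1$ fillers with offset $H-1$, $2q-r-2$ fillers with offset $H+1$, and $q-3$ fillers with offset $H+j$ for each $j=2,\dots,t$.
\end{itemize}
For $j\in[t]$, the number of fillers on one side with offset at most $H+j$ is
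\begin{equation}\label{eq:fillers}
(H+j+1)q-r-3j.
\end{equation}
In particular, there are $(H+t+1)q=(K-1)q$ left voters and equally many right voters.

\medskip\noindent\textbf{The profile is VI and CI.}
Every ballot is an interval of the candidate order. Sort the left voters by non-increasing offset, placing fillers first in case of a tie. Fillers have offset at least $H-1$. A test voter of type $(o,i)$, on either side, satisfies $(r-i)T\le o<(r-i+1)T\le H$. So the second component of the type is non-decreasing in this order. Sort the right voters in the same way and reverse their order.

Now list the anchors of $F$, the left voters, the anchors of $G$, the right voters, and the anchors of $F'$. Along this list, both endpoints of the ballots move weakly to the right. The supporters of a candidate are thus the intersection of a prefix and a suffix of the list, which is an interval.

Every candidate has fewer than $2Kq$ supporters, so Lemma~\ref{lem:padding} applies. Its new candidates and voters can be appended to the two orders without destroying either property. It therefore suffices to prove two statements at quota $q$: an EJR committee yields a proper coloring, and a proper coloring yields an EJR+ committee.

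\medskip\noindent\textbf{Utilities.}
Call a committee $W$ \emph{regular} if it consists of $F$, $F'$, and $K$ members of $G$. For a regular committee and $i\in[r]$, define the integer
\[
y_i=|W\cap(G_0\cup\dots\cup G_{i-1})|-iT.
\]
The utility of a filler equals her offset. The left and right test voters of the pair $(i,j)$ have utilities
\begin{equation}\label{eq:utilities}
H+j+y_i\qquad\text{and}\qquad H+j+(1-y_i),
\end{equation}
respectively. Every statement about the left voters thus also holds for the right voters, with $y_i$ replaced by $1-y_i$.

Let $\nu(\ell)$ be the number of left voters with utility less than $\ell$. Suppose that $y\in\{0,1\}^r$ and $j\in[t]$. By \eqref{eq:utilities}, the left test voter of $(i,j')$ has utility at most $H+j$ exactly if $j'<j$, or $j'=j$ and $y_i=0$. There are $r+3(j-1)$ pairs with $j'<j$. Together with \eqref{eq:fillers}, this gives
\begin{equation}\label{eq:level}
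\nu(H+j+1)=(H+j+1)q-3+|\{i\in E_j\colon y_i=0\}|.
\end{equation}

\medskip\noindent\textbf{From a committee to a coloring.}
Let $W$ satisfy EJR at quota $q$. At level $K$, the anchors force $K$ seats in each of $F$, $G$, and $F'$. So $W$ is regular. All left voters approve the $K$ candidates in $D$, and hence $\nu(\ell)<\ell q$ for every $\ell\in[K]$.

If $y_i<0$, then the left test voter of $(i,0)$ and the $Hq-1$ fillers with offset $H-1$ give $\nu(H)\ge Hq$, a contradiction. Thus $y_i\ge0$, and the right side gives $y_i\le1$. Now \eqref{eq:level} applies and shows that $y$ is not identically $0$ on any $E_j$. The right side shows that it is not identically $1$ on any $E_j$. So $y$ is a proper coloring.

\medskip\noindent\textbf{From a coloring to a committee.}
Let $y$ be a proper coloring, and set $y_0=0$ and $y_{r+1}=1$. Choose $F$, $F'$, and $T+y_{i+1}-y_i$ candidates from $G_i$ for each $i=0,\dots,r$. This is a regular committee whose associated vector is $y$. We check that no unelected candidate witnesses an EJR+ violation.

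The supporters of a candidate in $D$ are the left voters, so we need $\nu(\ell)<\ell q$ for all $\ell$. For $\ell<H$, we have $\nu(\ell)=0$. Next, $\nu(H)=Hq-1$ and $\nu(H+1)\le Hq-1+r<(H+1)q$. For $H+2\le\ell\le K-1$, the inequality follows from \eqref{eq:level}, since $y$ is proper. For $\ell\ge K$, it holds because there are only $(K-1)q$ left voters. The same argument applies to $D'$.

A candidate in $G$ is supported by $Kq$ anchors with utility $K$ and by at most $2(r+3t)<q$ test voters. At a level $\ell\le K$, only the test voters can belong to a violation, and they are too few. At a level $\ell>K$, the candidate has fewer than $\ell q$ supporters altogether. Hence, the committee satisfies EJR+ at quota $q$.
\end{proof}

\section{Conclusion}

Unless 3-SAT with $M$ clauses can be solved in time $2^{\tilde O(\sqrt M)}$, no polynomial-time rule improves the additive guarantee $1-\frac1k$ of seq-CC to $1-\frac\beta k$ with $\beta>1$ for all large $k$. Large gaps to the optimal JR quota are then unavoidable for efficient rules. For EJR and EJR+, exact quota minimization remains NP-hard even when voters and candidates are both ordered on a line.

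We do not know whether the tight lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone, or whether a quasi-polynomial-time rule can match CC. Our inapproximability results concern only JR. It remains open how well the optimal values for EJR and EJR+ can be approximated, and in particular whether they admit approximation schemes in the VI and CI domains.

\begin{thebibliography}{99}\small

\bibitem[Aaronson et~al.(2014)]{AIM14}
S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz. AM with multiple Merlins. In \emph{CCC}, 2014.

\bibitem[Ai and Tao(2026)]{AT26}
Y.~Ai and B.~Tao. Computational complexity of strong and average justified representation. arXiv:2606.29643, 2026.

\bibitem[Avramidis et~al.(2026)]{ALSV26}
D.~Avramidis, A.~Lassota, U.~Schmidt-Kraepelin, and A.~Vetta. Computing Thiele rules on interval elections and their generalizations. arXiv:2605.03067, 2026.

\bibitem[Aziz et~al.(2017)]{ABC17}
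H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh. Justified representation in approval-based committee voting. \emph{Social Choice and Welfare}, 48(2), 2017.

\bibitem[Bardal et~al.(2025)]{Bar25}
T.~Bardal, M.~Brill, D.~McCune, and J.~Peters. Proportional representation in practice: Quantifying proportionality in ordinal elections. In \emph{AAAI}, 2025.

\bibitem[Becker and Frank(2025)]{BF25}
P.~Becker and F.~Frank. On minimal achievable quotas in multiwinner voting. arXiv:2510.19620, 2025.

\bibitem[Ben-Sasson and Sudan(2008)]{BS08}
E.~Ben-Sasson and M.~Sudan. Short PCPs with polylog query complexity. \emph{SIAM Journal on Computing}, 38(2), 2008.

\bibitem[Boehmer et~al.(2025)]{BGP25}
N.~Boehmer, L.~Glessen, and J.~Peters. Understanding the impact of proportionality in approval-based multiwinner elections. arXiv:2511.09479, 2025.

\bibitem[Brill and Peters(2023)]{BP23}
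M.~Brill and J.~Peters. Robust and verifiable proportionality axioms for multiwinner voting. In \emph{EC}, 2023.

\bibitem[Casey and Elkind(2025)]{CE25}
M.~M. Casey and E.~Elkind. Justified representation: From Hare to Droop. arXiv:2508.00811, 2025.

\bibitem[Chalermsook et~al.(2017)]{CCK17}
P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit, P.~Manurangsi, D.~Nanongkai, and L.~Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In \emph{FOCS}, 2017.

\bibitem[Chaplick et~al.(2025)]{CGK25}
S.~Chaplick, G.~Gutowski, and T.~Krawczyk. A note on the complexity of defensive domination. arXiv:2504.14390, 2025.

\bibitem[Dinur(2007)]{Din07}
I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54(3), 2007.

\bibitem[Elkind et~al.(2023)]{EFI23}
E.~Elkind, P.~Faliszewski, A.~Igarashi, P.~Manurangsi, U.~Schmidt-Kraepelin, and W.~Suksompong. Justifying groups in multiwinner approval voting. \emph{Theoretical Computer Science}, 2023. arXiv:2108.12949.

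\bibitem[Elkind and Lackner(2015)]{EL15}
E.~Elkind and M.~Lackner. Structure in dichotomous preferences. In \emph{IJCAI}, 2015.

\bibitem[Feige(1998)]{Fei98}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.

\bibitem[Feige et~al.(1996)]{FGLSS96}
U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{Journal of the ACM}, 43(2), 1996.

\bibitem[Janson(2018)]{Jan18}
S.~Janson. Thresholds quantifying proportionality criteria for election methods. arXiv:1810.06377, 2018.

\bibitem[Lov\'asz(1973)]{Lov73}
L.~Lov\'asz. Coverings and colorings of hypergraphs. In \emph{Proc.\ 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, 1973.

\bibitem[Lund and Yannakakis(1994)]{LY94}
C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{Journal of the ACM}, 41(5), 1994.

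\bibitem[Manurangsi and Sornat(2026)]{MS26}
P.~Manurangsi and K.~Sornat. Polynomial-time algorithm for Thiele voting rules with voter interval preferences. arXiv:2604.05953, 2026.

\bibitem[Papadimitriou and Yannakakis(1991)]{PY91}
C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{Journal of Computer and System Sciences}, 43(3), 1991.

\bibitem[Rutenburg(1994)]{Rut94}
V.~Rutenburg. Propositional truth maintenance systems: Classification and complexity analysis. \emph{Annals of Mathematics and Artificial Intelligence}, 10(3), 1994.

\bibitem[Springham(2026)]{Spr26}
D.~Springham. Faster verification of PJR$^+$ via mincuts. arXiv:2609.20579, 2026.

\end{thebibliography}
\end{document}
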